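# Self-Paced Ordering for One-Pass SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to train a model is to start with the examples it finds easy and leave the others for later. We ask how much data this can save when nothing else about training is changed. We answer the question for Gaussian single-index models. With a random order, one pass of SGD needs about $d^{s-1}$ examples, where $s$ is the information exponent of the link. We show that postponing examples whose current loss is large replaces $s$ by the generative exponent $k\le s$, for every link. In particular, every polynomial link is learned from $O(d\log d)$ examples. When $k\ge3$, a rule that also looks at the size of the input needs $O(d^{k/2})$ examples, with one more factor $\log d$ for even $k$. Up to that factor, this matches the statistical query and low-degree lower bounds. The loss is the square loss, the step size is constant, each example gives one update, and the output is the last iterate. We also show that when $k<s$, discarding a small fraction of the easiest examples prevents learning for every polynomial sample size.

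## 1 Introduction

We study the recovery of a unit vector $w^*\in\mathbb R^d$ from $n$ independent examples
$$x\sim N(0,I_d),\qquad y=\sigma(\langle w^*,x\rangle)+\xi,$$
by spherical SGD on the square loss:
$$w\leftarrow\frac{w+\eta\,\psi\,(I-ww^T)x}{\|w+\eta\,\psi\,(I-ww^T)x\|},\qquad \psi=\big(y-\sigma(\langle w,x\rangle)\big)\,\sigma'(\langle w,x\rangle).\tag{1}$$
Here $\sigma$ is the link, $\xi$ is noise and $\eta$ is the step size. Each example is used for one update, and we are free to choose their order.

Two integers describe the difficulty of the problem. Let $z=\langle w^*,x\rangle$, and let $He_l$ be the monic Hermite polynomials. The *information exponent* $s$ and the *generative exponent* $k\le s$ are
$$s=\min\{l\ge1:\mathbb E[\sigma(z)He_l(z)]\ne0\},\qquad k=\min\{l\ge1:\mathbb E[He_l(z)\mid y]\not\equiv0\}.$$
For $s\ge3$, update (1) in random order needs about $d^{s-1}$ examples (Ben Arous et al. 2021). Statistical query and low-degree algorithms need about $d^{\max(1,k/2)}$, and specialized estimators attain this (Damian et al. 2024). The gap can be any power of $d$: the link $He_s$ has $k\le2$ for every $s$.

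Known ways to close this gap change the labels, the loss or the update, or use examples more than once. A curriculum does none of these. Abbe et al. (2023) proved that a curriculum saves training steps for parities on a mixture of sparse and dense inputs. They left open a saving in the number of samples, and the design of curricula for more general targets. We settle both questions for one-pass SGD on single-index models. Our conclusions are:

- **Postponing examples with large loss changes the exponent from $s$ to $k$ for every link** (Theorem 1).
- **Also postponing large inputs gives the optimal exponent $k/2$ when $k\ge3$** (Theorem 2).
- In random order, no step size schedule improves the exponent $s-1$. No reweighting by label and pre-activation improves the exponent $k-1$ (Theorem 3).
- If $k<s$, training only on the hard examples fails for every polynomial sample size (Theorem 4).

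## 2 Related Works

Curriculum learning was introduced by Bengio et al. (2009). Self-paced learning, which admits an example when its current loss is below a threshold, is due to Kumar et al. (2010). Other rules select the smallest loss in a batch (Shah et al. 2020) or the largest losses (Kawaguchi and Lu 2020). For convex losses, Weinshall and Amir (2020) found that, at fixed intrinsic difficulty, examples with larger current loss are more useful. Saglietti et al. (2022) found modest gains from curricula in a teacher-student model. Meng et al. (2017) observed that self-paced weights implicitly minimize a different, robust loss. We use this observation.

For single-index models, Damian et al. (2023) reduced $d^{s-1}$ to $\tilde O(d^{s/2})$ by smoothing the loss. Wei et al. (2026) reached this exponent using Langevin dynamics and averaging. Reusing examples gives nearly linear sample size for polynomial links (Lee et al. 2024; Arnaboldi et al. 2024), and Tsiolis et al. (2025) described how such gains depend on the learning rate. Joshi et al. (2024) showed that changing the loss can give gradient queries the power of statistical queries. The rate $d^{k/2}$ is attained by a partial trace estimator (Damian et al. 2024) and, up to logarithms, by modified gradients with weight perturbation (Chen et al. 2025).

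Our proofs borrow four more ideas. Tracking the drift of $\langle w,w^*\rangle$ follows Ben Arous et al. (2021). Positive definite kernels on labels were used for spectral estimation by Damian et al. (2025). Joshi et al. (2025) showed that fast estimators must use $\|x\|$, and argued that this explains the suboptimality of SGD. The drift we aim for in Theorem 2 has the shape obtained by smoothing in Damian et al. (2023).

The difference from these works is that we keep update (1) and only permute the sample. The same ordering rules work for all links with a given $k$, once their constants are small enough. No sign or genericity condition on Hermite coefficients is needed.

## 3 Easy-First Ordering

For a current iterate $w$ and an example $(x,y)$, write
$$m=\langle w,w^*\rangle,\qquad u=\langle w,x\rangle,\qquad r=y-\sigma(u).$$
The component of the update direction along $w^*$ is then $\psi\,(z-mu)$.

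**Assumption 1.** The link is nonconstant and locally Lipschitz, and $\sigma'$ grows at most polynomially. The noise is independent of $x$, has finite moments of all orders, and has a positive characteristic function $\nu(\omega)=\mathbb Ee^{i\omega\xi}$. Neither depends on $d$. The sample size $n$ is at most polynomial in $d$. The initial point $w_0$ is uniform on the hemisphere $\{m>0\}$, independently of the data.

The noise may be Gaussian, Laplace or zero. The hemisphere is the convention of Ben Arous et al. (2021): for uniform $w_0$, one of $\pm w_0$ lies in it.

An *easy-first ordering* inspects the examples in turn. With probability $p=p(w;x,y)$ it trains on the inspected example at once, and otherwise it postpones it. After all $n$ inspections, it trains on the postponed examples in their original order. We measure easiness with one of two *gates*, with a small parameter $\rho>0$:
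$$\text{hard: } a(r)=\mathbf 1\{|r|\le\rho\},\qquad\qquad \text{soft: } a(r)=\rho\, e^{-r^2/2}.$$
The hard gate is the usual self-paced threshold. Whenever we use it, we also assume that $\nu$ is integrable, as it is for Gaussian or Laplace noise. The soft gate needs no further assumption.

### 3.1 Ordering by Loss

**Lemma 1.** *Let $\sigma_l=\mathbb E[\sigma(z)He_l(z)]$. There are real numbers $\alpha_l$, depending on the link, the noise and the gate, such that for $|m|<1$,*
$$D_0(m):=\mathbb E[\psi\,(z-mu)]=(1-m^2)\sum_{l\ge s}\frac{\sigma_l^2\,m^{l-1}}{(l-1)!},\tag{2}$$
$$D(m):=\mathbb E[a(r)\,\psi\,(z-mu)]=(1-m^2)\sum_{l\ge k}\frac{\alpha_l\,m^{l-1}}{(l-1)!}.\tag{3}$$
*For every $\varepsilon\in(0,1)$ and all sufficiently small $\rho$, we have $\alpha_k>0$, and there is $c>0$ with $D(m)\ge c\,m^{k-1}$ on $(0,1-\varepsilon/2]$.* (See Appendix 6.1.)

Intuitively, the gate turns the square loss into a bump function of the residual. Averaged over the noise, this bump is a positive definite kernel, or close to one, evaluated at $\sigma(z)$ and $\sigma(u)$. The same link appears in both arguments, so $\alpha_l$ behaves as a squared norm. It detects any dependence between $He_l(z)$ and the label, and it has the sign that moves $w$ toward $w^*$.

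**Theorem 1 (Ordering by loss).** *Fix $\varepsilon\in(0,1)$ and either gate. For every sufficiently small $\rho$ there are constants $c_1,C_1>0$ with the following property. Use the **easy-first ordering with $p=a(r)$** and the step size $\eta=c_1d^{-\max(1,k/2)}$. If*
$$n\ge C_1\cdot\begin{cases}d&k=1,\\ d\log d&k=2,\\ d^{k-1}&k\ge3,\end{cases}$$
*then for all large $d$, the last iterate satisfies $\langle w_n,w^*\rangle\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

The power of $d$ no longer depends on $s$. For $k\le2$, which includes every unbounded link (Section 4), the sample size is linear in the dimension up to one logarithm.

### 3.2 Ordering by Loss and Size

For $k\ge3$, the drift $m^{k-1}$ is too weak near the initial value $m\approx d^{-1/2}$ to give the optimal rate. We strengthen it by calling an example easy only if its pre-activation and its norm are also small:
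$$p(w;x,y)=a(r)\;e^{-\lambda u^2}\;\mathbf 1\{\|x\|^2\le d-2\sqrt{kd}\}.\tag{4}$$

**Theorem 2 (Ordering by loss and size).** *Let $k\ge3$. Fix $\varepsilon\in(0,1)$ and either gate. For every sufficiently small $\rho$, and then every sufficiently small $\lambda>0$, there are constants $c_1,C_1>0$ with the following property. Use the **easy-first ordering with rule (4)** and the step size $\eta=c_1d^{-(k+2)/4}$. If*
$$n\ge C_1\cdot\begin{cases}d^{k/2}&k\text{ odd},\\ d^{k/2}\log d&k\text{ even},\end{cases}$$
*then for all large $d$, the last iterate satisfies $\langle w_n,w^*\rangle\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

The two new factors work as a pair. The signal has degree $k$ in $z$ and degree $k-1$ in $u$. In (3), the correlation between $z$ and $u$ supplies these degrees, at the price $m^{k-1}$. The norm test supplies a factor $z^2$ with a coefficient of order $-d^{-1/2}$, and $e^{-\lambda u^2}$ supplies a factor $u^2$ with coefficient $-\lambda$. The signs cancel, so each $m^2$ can be traded for a positive term of order $\lambda d^{-1/2}$.

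Theorems 1 and 2 are proved in Appendix 6.2. Both concern the following procedure, which costs one extra forward evaluation per example and runs in time $O(nd)$.

> **Algorithm 1: Easy-First Ordering**
>
> **Require:** $n$ examples, initial point $w_0$, step size $\eta$, acceptance rule $p$
>
> 1. Set $w=w_0$, and let $Q$ be an empty queue.
> 2. For $i=1,\dots,n$: with probability $p(w;x_i,y_i)$, apply (1) to example $i$. Otherwise append $i$ to $Q$.
> 3. For each $i$ in $Q$, apply (1) to example $i$.
> 4. Return $w$.

### 3.3 Reweighting and Discarding Examples

We now compare with methods that act on each fresh example as it arrives. Write $m_t$ for the correlation after $t$ examples.

**Theorem 3 (Random order).** *Consider (1) on fresh examples, with $\eta\psi$ replaced at time $t$ by $\chi_t(y,u)$. The measurable function $\chi_t$ may depend on the past and on independent randomness. Fix $\gamma\in(0,1)$. Then $\max_{t\le n}|m_t|\to0$ in probability in each of these cases:*

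*(a) $k\ge3$ and $n\le d^{k-1-\gamma}$, for **any functions $\chi_t$**.*

*(b) $s\ge3$ and $n\le d^{s-1-\gamma}$, for $\chi_t=\eta_t\psi$ with **any step sizes $\eta_t$** chosen before the example is seen.*

Part (b) shows that the gain in Theorems 1 and 2 comes from the order and cannot come from tuning the step size. Part (a) covers every loss and every selection rule based on $(y,u)$. In particular, step 2 of Algorithm 1 cannot reach the rate of Theorem 2 without looking at more of the input, as the norm test does.

**Theorem 4 (Discarding the easy examples).** *Suppose $k<s$. Fix either gate and any sufficiently small $\rho$. Run (1) on fresh examples with a constant step size $0<\eta\le1/d$, but **discard each example with probability $a(r)$**. For every polynomial $n$, $\max_{t\le n}m_t\to0$ in probability. If $k$ is even, then also $\max_{t\le n}|m_t|\to0$ in probability.*

Only an $O(\rho)$ fraction of the examples is discarded. In the full sample, the low-degree signal of the easy examples is cancelled exactly by that of the hard ones. Removing the easy examples leaves that signal with the wrong sign.

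Theorems 3 and 4 are proved in Appendix 6.3.

## 4 Examples

### 4.1 Unbounded Links

If $\sigma$ is unbounded and $T$ is large, the event $\{|\sigma(z)|>T\}$ has positive probability and lies in $\{|z|>1\}$. Thus $\mathbb E[He_2(z)\mathbf 1\{|\sigma(z)|>T\}]>0$. Our noise does not change $k$ (Appendix 6.1), so $k\le2$. This thresholding argument goes back to Chen and Meka (2020).

For $\sigma=He_s$ with $s$ odd, the event $\{\sigma(z)>T\}$ lies in $\{z>0\}$, so $k=1$. For even $s$, symmetry gives $k=2$.

### 4.2 A Bounded Link

The link $\sigma(z)=z^2e^{-z^2}$ of Damian et al. (2024) has $k=s=4$. Here the loss alone does not lower the exponent, but rule (4) does.

The table collects the resulting sample sizes, where $\gamma>0$ is arbitrarily small.

| Link | Random order fails with | Easy-first succeeds with |
|---|---|---|
| $He_s$, odd $s\ge3$ | $d^{s-1-\gamma}$ | $O(d)$ |
| $He_s$, even $s\ge4$ | $d^{s-1-\gamma}$ | $O(d\log d)$ |
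| $z^2e^{-z^2}$ | $d^{3-\gamma}$ | $O(d^2\log d)$ |

## 5 Conclusion

For Gaussian single-index models, the whole polynomial gap between one-pass SGD and the statistical query threshold can be closed by reordering the sample. For $k\le2$, a gate on the current loss is enough. The direction of the preference matters, since dropping the easy examples can stop learning altogether.

Our results assume that the model uses the correct link, and the constants depend on the link, the noise and the accuracy. The lower bound in Theorem 3 concerns fresh examples, and does not cover postponed or reused ones. Unknown links, multi-index targets and the logarithm for even $k$ remain to be studied.

## 6 Appendix

The positive constants $c,C$ may change from line to line. They do not depend on $d,m,n,\eta,c_1$ or $C_1$. A quantity is *negligible* if it is $O(d^{-B})$ for every $B$.

Let $\mathbb E_m$ denote expectation when $z,u$ are standard Gaussians with correlation $m$, and $y=\sigma(z)+\xi$. By Mehler's formula, this law has density
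$$M_m=\sum_{l\ge0}\frac{m^l}{l!}He_l(z)He_l(u)$$
relative to the law with $m=0$. Differentiating the joint Gaussian density in $z$ gives
$$(z-mu)M_m=(1-m^2)\sum_{l\ge1}\frac{m^{l-1}}{(l-1)!}He_l(z)He_{l-1}(u).\tag{5}$$
Under $\mathbb E_0$ the terms of the sum are orthogonal, and the $l$th has squared norm $l\,m^{2l-2}$.

### 6.1 Proof of Lemma 1

For $l\ge1$, independence and Gaussian integration by parts give $\mathbb E_0[\psi\,He_l(z)He_{l-1}(u)]=\sigma_l^2$. With (5), this proves (2).

Put $f_l(\omega)=\mathbb E[He_l(z)e^{i\omega\sigma(z)}]$. Then $\mathbb E[He_l(z)e^{i\omega y}]=f_l(\omega)\nu(\omega)$. Since $\nu>0$, uniqueness of Fourier transforms shows that
$$\mathbb E[He_l(z)\mid y]\equiv0\iff f_l\equiv0\iff\mathbb E[He_l(z)\mid\sigma(z)]\equiv0.\tag{6}$$
Hence $f_1,\dots,f_{k-1}$ vanish, while the continuous function $f_k$ does not. Parseval's identity gives $\sum_{l\ge0}|f_l(\omega)|^2/l!=1$.

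Let $K(r)=\int_{|r|}^\infty t\,a(t)\,dt$, and write $K(r)=\int\hat K(\omega)e^{i\omega r}d\omega$. For the soft gate, $\hat K=\rho\varphi$, where $\varphi$ is the standard Gaussian density. For the hard gate,
$$K(r)=\tfrac12(\rho^2-r^2)_+,\qquad \hat K(\omega)=\frac{\rho^3}{3\pi}h(\rho\omega),$$
where $h$ is the characteristic function of the density $\frac34(1-t^2)_+$. In both cases $\hat K$ is real and integrable.

Define
$$G(z,u)=\mathbb E_\xi[a(r)\psi]=\partial_u\,\mathbb E_\xi K\big(\sigma(z)+\xi-\sigma(u)\big).$$
This function has polynomial growth and depends on $z$ only through $\sigma(z)$. Integration by parts in $u$ gives, for $l,j\ge1$,
$$\mathbb E_0[G\,He_l(z)He_{j-1}(u)]=\mathbb E_0[K(r)He_l(z)He_j(u)]=\int\hat K\,\nu\,f_l\,\overline{f_j}\;d\omega.\tag{7}$$
By (5), equation (3) holds with $\alpha_l=\int\hat K\,\nu\,|f_l|^2\,d\omega$.

For the soft gate, all $\alpha_l$ are nonnegative and $\alpha_k>0$. This proves the claim in that case.

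For the hard gate, let $\bar\alpha_l=\int\nu|f_l|^2d\omega\ge0$, so that $\bar\alpha_k>0$. By dominated convergence,
$$\sum_{l\ge k}\frac{|3\pi\rho^{-3}\alpha_l-\bar\alpha_l|}{l!}\le e_\rho:=\int|h(\rho\omega)-1|\,\nu(\omega)\,d\omega\longrightarrow0\qquad(\rho\to0).$$
Thus $\alpha_k>0$ for small $\rho$. Moreover, for $0<m\le1-\varepsilon/2$,
$$3\pi\rho^{-3}D(m)\ge(1-m^2)\,m^{k-1}\Big[\frac{\bar\alpha_k}{(k-1)!}-e_\rho\sup_{l\ge k}l\,(1-\varepsilon/2)^{l-k}\Big].$$
The bracket is positive for small $\rho$. ∎

### 6.2 Proof of Theorems 1 and 2

Fix $\varepsilon$, and set $m_-=\varepsilon^2/(16\sqrt d)$ and $\delta=(2(d-2))^{-1/4}$. We first bound the drift under rule (4). We then prove a barrier lemma, show that the correlation reaches $1-\varepsilon/2$ during the inspections, and show that it stays above $1-\varepsilon$ afterwards.

**Lemma 2.** *Let $k\ge3$, let $\rho$ be as in Lemma 1, and let $p$ be given by (4). For every sufficiently small $\lambda>0$ there is $c_\lambda>0$ such that, for large $d$ and $m_-\le m\le1-\varepsilon/2$,*
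$$\mathbb E[p\,\psi\,(z-mu)]\ge c_\lambda\sum_{0\le2j<k}\delta^{2j}m^{k-1-2j}.$$

*Proof.* In this proof, $c$, $C$ and the $O(\cdot)$ terms are uniform in small $\lambda$.

*Step 1: the norm test.* The squared norm of the projection of $x$ onto the span of $w,w^*$ is
$$S=u^2+\frac{(z-mu)^2}{1-m^2}.$$
The remainder $\|x\|^2-S$ is chi-squared with $N=d-2$ degrees of freedom and is independent of $(z,u,\xi)$. Let $F_d$ be the distribution function of its standardization. Given $(z,u,\xi)$, the norm test is passed with probability $F_d(t_d-\delta^2S)$, where $t_d=\delta^2(2-2\sqrt{kd})\to-\sqrt{2k}$.

The characteristic function of $F_d$ converges to the Gaussian one. Its modulus is $(1+2t^2/N)^{-N/4}$, which is nonincreasing in $N$. By Fourier inversion and dominated convergence, each fixed derivative of $F_d$ converges uniformly to that of the Gaussian distribution function. So for $j\ge1$,
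$$F_d^{(j)}(t_d)\to He_{j-1}(\sqrt{2k})\,\varphi(\sqrt{2k}).$$
All zeros of $He_i$ are smaller than $2\sqrt i$, so this limit is positive when $2j\le k$. The limit of $F_d(t_d)$ is also positive. Hence $\beta_j=F_d^{(j)}(t_d)/j!$ lies in $[c,C]$ for $0\le2j\le k$ and large $d$. Taylor's theorem gives, uniformly in $m$,
$$\mathbb E[p\,\psi\,(z-mu)]=\sum_{0\le2j\le k}\beta_j\delta^{2j}A_j(m,\lambda)+O(\delta^{k+1}),\tag{8}$$
where
$$A_j(m,\lambda)=\mathbb E_m\big[G\,(z-mu)(-S)^je^{-\lambda u^2}\big].$$
Each $A_j$ is bounded and does not depend on $d$.

*Step 2: expansion of $A_j$.* Given $u$, the variable $z-mu$ is symmetric under $\mathbb E_m$, and $S$ is an even function of it. We may therefore replace $G$ by $\tilde G=G-\mathbb E_0[G\mid u]$:
$$A_j(m,\lambda)=\mathbb E_0\big[\tilde G\,(z-mu)(-S)^jM_m\,e^{-\lambda u^2}\big].$$
Since $\tilde G$ has polynomial growth, we can differentiate under the integral any number of times for $(m,\lambda)$ near $(0,0)$.

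By (6), $\mathbb E_0[\tilde G\,z^i\mid u]=0$ for $0\le i<k$. Put
$$g(u)=\mathbb E_0[\tilde G\,z^k\mid u]=\mathbb E_0[G\,He_k(z)\mid u].$$
By (7), $g$ is orthogonal to polynomials of degree less than $k-1$, and $\mathbb E[g(u)u^{k-1}]=\alpha_k$.

The coefficient of $m^l$ in $(z-mu)(-S)^jM_m$ is a polynomial in $(z,u)$. Its degree in $z$ is $2j+l+1$, with leading coefficient $(-1)^jHe_l(u)/l!$. For $2j<k$, it follows that the Taylor coefficients of $A_j$ in $m$ vanish below order $l=k-1-2j$. The coefficient of that order is
$$\frac{(-1)^j}{l!}\mathbb E\big[g(u)He_l(u)e^{-\lambda u^2}\big]=\frac{\alpha_k\lambda^j}{j!\,l!}+O(\lambda^{j+1}).$$
Here we expanded the exponential and used that $He_l(u)u^{2i}$ has degree less than $k-1$ for $i<j$. Thus
$$A_j(m,\lambda)\ge(c\lambda^j-Cm)\,m^{k-1-2j}\qquad(2j<k)\tag{9}$$
for small $m,\lambda>0$.

For even $k$ there is also the term $j=k/2$. The polynomial $z(z^2+u^2)^{k/2}$ contains only odd powers of $z$, so
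$$A_{k/2}(0,\lambda)=(-1)^{k/2}\,\mathbb E_0\big[G\,He_{k+1}(z)\,e^{-\lambda u^2}\big].$$
By (7), the powers $u^{2i}$ with $2i\le k-2$ contribute nothing. Therefore
$$|A_{k/2}(m,\lambda)|\le C(\lambda^{k/2}+m)\tag{10}$$
for small $m,\lambda>0$.

*Step 3: summing the terms.* By (9), $A_0\ge c\,m^{k-1}$ on an interval $(0,m']$ that does not depend on $\lambda$. On $[m',1-\varepsilon/2]$ the same bound holds for small $\lambda$, by Lemma 1 and $|A_0(m,\lambda)-D(m)|\le C\lambda$.

Choose $m''=m''(\lambda)>0$ so that, on $(0,m'']$, (10) applies and (9) gives $A_j\ge c\lambda^jm^{k-1-2j}$ for all $2j<k$.

Suppose $m_-\le m\le m''$. If $k$ is even, the absolute value of term $k/2$ in (8), divided by term $k/2-1$, is at most
$$C\big(\lambda\,\delta^2/m_-+\delta^2\lambda^{1-k/2}\big).$$
Since $\delta^2/m_-$ is bounded, this ratio is at most $1/2$ for small $\lambda$ and then large $d$. For either parity, the sum in the lemma is at least $c\delta^k$, so it absorbs the remainder in (8). This proves the claim on $[m_-,m'']$.

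On $[m'',1-\varepsilon/2]$, term $0$ of (8) is bounded below by a positive number independent of $d$. All other terms are $O(\delta^2)$, so the claim holds there too. ∎

**One step of the algorithm.** A *round* is either an inspection or an update on a postponed example. We use the filtration that records $w_0$, the decisions to accept or postpone, and the examples already trained on. It does not record the contents of examples that are still waiting. All one-step expectations below are conditional on this filtration.

At an inspection, the example has the original law. After all inspections, the filtration determines the iterate $w^{(i)}$ at which example $i$ was inspected. Write $p_i=p(w^{(i)};\cdot)$. The joint density of examples and decisions is a product, and $w^{(i)}$ depends only on $w_0$ and the accepted examples. Hence the postponed examples are conditionally independent, and example $i$ has density
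$$\frac{1-p_i}{1-\mathbb Ep_i}\tag{11}$$
relative to the original law.

For both gates, $\mathbb Ep_i\le C\rho$. For the hard gate this holds because an integrable $\nu$ makes the noise density bounded. So for small $\rho$, the density (11) is at most $2$ and is within $C\sqrt\rho$ of $1$ in $L^2$, with $C$ independent of $\rho$.

Let $J\in\{0,1\}$ indicate whether a round makes an update, and put $q^2=\|x\|^2-u^2$. The increment of $m$ is
$$\Delta=\eta J\psi(z-mu)(1-Z)-mZ,\qquad Z=1-(1+\eta^2J\psi^2q^2)^{-1/2}.$$
We have $0\le Z\le\min(1,\eta^2\psi^2q^2/2)$. All moments of $\psi$, $z-mu$ and $q^2/d$ are bounded uniformly in $w$ and $d$. Hence for $\eta\le1/d$, in every round,
$$\mathbb E\Delta=\eta\,\mathbb E[J\psi(z-mu)]-m\,\mathbb EZ+O(\eta^3d),\qquad 0\le\mathbb EZ\le C\eta^2d,\qquad \mathbb E|\Delta|^j\le C_j\eta^j\ \ (j\ge1).\tag{12}$$

Call a step *large* if $|\Delta|>d^{-2/3}$. By (12), a large step has negligible probability, and replacing it by zero changes $\mathbb E\Delta$ by $\eta$ times a negligible quantity. In the supermartingale arguments below, we make this replacement and stop at the first large step. There are polynomially many rounds, so this changes probabilities by a negligible amount.

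**Lemma 3.** *Fix $b_1<b_2$ and let $0<\eta\le1/d$. Suppose an adapted process has increments with $\mathbb E|\Delta|^j\le C_j\eta^j$ for all $j$, and has $\mathbb E\Delta\ge c\eta$ whenever it lies in $[b_1,b_2]$. Then the probability that it moves from $[b_2,\infty)$ to $(-\infty,b_1]$ within polynomially many rounds is negligible.*

*Proof.* After truncation, $|\sqrt d\,\Delta|\le1$. Inside the interval, for large $d$,
$$\mathbb Ee^{-\sqrt d\,\Delta}\le1-\tfrac c2\sqrt d\,\eta+Cd\eta^2\le1.$$
A crossing without large steps contains a round at which the process is in $[b_2-d^{-2/3},b_2)$, and from which it leaves $(b_1,b_2)$ at the lower end. For a given starting round, optional stopping bounds the probability of this by $\exp(-\sqrt d\,(b_2-b_1-d^{-2/3}))$. A union bound over rounds finishes the proof. ∎

**Reaching $1-\varepsilon/2$.** Define
$$v(m)=m^{k-1},\qquad\Lambda=d^{-\max(0,k-2)/2}\qquad\text{for Theorem 1},$$
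$$v(m)=\sum_{0\le2j<k}\delta^{2j}m^{k-1-2j},\qquad\Lambda=d^{-(k-2)/4}\qquad\text{for Theorem 2}.$$
In both cases $\eta=c_1\Lambda/d$, and $v(m)\ge c\Lambda m$ on $[m_-,1]$. Since $v$ is a polynomial of degree less than $k$ with nonnegative coefficients, we also have $0\le v'(m)\le kv(m)/m$ and $v(m/2)\ge2^{-k}v(m)$.

Consider an inspection with $m\in[m_-,1-\varepsilon/2]$. By Lemma 1 or Lemma 2, the first term of $\mathbb E\Delta$ in (12) is at least $c\eta v(m)$. Since $\eta\le m$ for large $d$, the other terms are at most $C\eta^2dm\le Cc_1\eta v(m)$ in absolute value. For small $c_1$ we obtain
$$\mathbb E\Delta\ge c\,\eta\,v(m).\tag{13}$$
This remains true after truncation, because $v(m_-)$ is at least a fixed power of $1/d$.

Let $U(m)=1/m$ and $V(m)=\int_m^1dt/v(t)$. Truncated steps satisfy $|\Delta|\le m/2$. Taylor's theorem and (13) give
$$\mathbb EU(m+\Delta)-U(m)\le-\frac{c\eta v(m)}{m^2}+\frac{C\eta^2}{m^3},\qquad \mathbb EV(m+\Delta)-V(m)\le-c\eta+\frac{C\eta^2}{m\,v(m)}.$$
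Now $\eta/(m\,v(m))\le C\eta/(\Lambda m_-^2)\le Cc_1$. So for small $c_1$, until $m$ leaves $(m_-,1-\varepsilon/2)$, the process $U(m)$ is a supermartingale and $V(m)$ decreases by at least $c\eta$ per inspection in expectation.

There are three ways to fail.

1. The initial correlation is less than $\varepsilon/(4\sqrt d)$. Since $\sqrt d\,m_0$ converges in law to $|N(0,1)|$, this has probability at most $\varepsilon/4$ for large $d$. Assume it does not occur.
2. The process leaves the interval at its lower end. Optional stopping for $U$ bounds this probability by $m_-/m_0\le\varepsilon/4$.
3. The process stays in the interval for all $n$ inspections. Optional stopping for $V\ge0$ and Markov's inequality bound this probability by $CV(m_-)/(\eta n)$.

For Theorem 1, $V(m_-)$ is $O(1)$, $O(\log d)$ or $O(d^{(k-2)/2})$ when $k=1$, $k=2$ or $k\ge3$, respectively.

For Theorem 2, use $v(m)\ge m^{k-1}$ when $m\ge\delta$. When $m<\delta$, use $v(m)\ge\delta^{k-1}$ for odd $k$ and $v(m)\ge\delta^{k-2}m$ for even $k$. This gives $V(m_-)=O(\delta^{2-k})$ and $O(\delta^{2-k}\log d)$, respectively.

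In every case, the stated bound on $n$ makes the third probability at most $\varepsilon/4$ when $C_1$ is large.

**Staying above $1-\varepsilon$.** Let $m\in[1-\varepsilon,1-\varepsilon/2]$. At an inspection, (13) gives $\mathbb E\Delta\ge c\eta$. For a postponed example, (11), (12) and the Cauchy–Schwarz inequality give
$$\mathbb E\Delta\ge\eta\,\big(D_0(m)-C\sqrt\rho-Cc_1\big),$$
with $C$ independent of $\rho$ and $\lambda$. By (2), $D_0$ is bounded below on this interval by a positive number depending only on $\sigma$ and $\varepsilon$.

Choose $\rho$, then $\lambda$, then $c_1$ small enough, and finally $C_1$ large enough. Then $\mathbb E\Delta\ge c\eta$ on this interval in every round. By Lemma 3, once the correlation has reached $1-\varepsilon/2$, it stays above $1-\varepsilon$ until the algorithm ends, except with negligible probability. The total failure probability is at most $3\varepsilon/4+o(1)$. ∎

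### 6.3 Proof of Theorems 3 and 4

**Theorem 3(a).** Put $b=d^{-1/2+\gamma/(2k)}$ and $L=\log d$. Condition on the past and on the function $\chi=\chi_t$, and suppose $|m|\le b$. Define $\vartheta\in(-\pi/2,\pi/2)$ by $\tan\vartheta=\chi q$, and let $\zeta=(z-mu)/q\in[-1,1]$. The next correlation is
$$m_+=m\cos\vartheta+\zeta\sin\vartheta.$$
For a fixed integer $j\ge1$, the binomial theorem gives
$$m_+^{2j}\le m^{2j}(1-\sin^2\vartheta)+2j\,m^{2j-1}\zeta\sin\vartheta\cos^{2j-1}\vartheta+C\sin^2\vartheta\,\big(m^{2j-2}\zeta^2+\zeta^{2j}\big).\tag{14}$$

Let $\tau=\mathbb E\min(\chi^2d,1)$ and $\chi^\circ=\chi\mathbf 1\{\chi^2d\le1\}$. Outside an event of negligible probability, $|z|,|u|\le L$ and $d/2\le q^2\le2d$. When these bounds hold, $\sin^2\vartheta$ is within constant factors of $\min(\chi^2d,1)$, we have $|\zeta|\le CL/\sqrt d$, and
$$\big|\zeta\sin\vartheta\cos^{2j-1}\vartheta-\chi^\circ(z-mu)\big|\le C\min(\chi^2d,1)\,L/\sqrt d.$$
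If $\chi^2d\le1$, this last bound follows from $\zeta\sin\vartheta=\chi(z-mu)\cos\vartheta$. Otherwise it follows from the bound on $|\zeta|$.

Since $\chi^\circ$ is a function of $(y,u)$, it is orthogonal under $\mathbb E_0$ to the terms of (5) with $l<k$. Also, $M_m\ge1/2$ when $|z|,|u|\le L$ and $d$ is large. So, up to a negligible error,
$$\big|\mathbb E_m[\chi^\circ(z-mu)]\big|\le C|m|^{k-1}\big(\mathbb E_0[(\chi^\circ)^2]\big)^{1/2}\le C|m|^{k-1}\sqrt{\tau/d}.\tag{15}$$
Taking expectations in (14) gives, again up to a negligible error,
$$\mathbb Em_+^{2j}-m^{2j}\le-c\tau m^{2j}+C|m|^{2j+k-2}\sqrt{\frac\tau d}+C\tau\Big(|m|^{2j-1}\frac L{\sqrt d}+m^{2j-2}\frac{L^2}d+\frac{L^{2j}}{d^j}\Big).$$
By Young's inequality and $\tau\le1$,
$$\mathbb Em_+^{2j}-m^{2j}\le C\,\frac{b^{2j+2k-4}}d+C\,\frac{L^{2j}}{d^j}.$$

Stop the process when $|m_t|$ first exceeds $b$. Since $\mathbb Em_0^{2j}\le Cd^{-j}$, Markov's inequality gives
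$$\mathbb P\Big(\max_{t\le n}|m_t|>b\Big)\le\frac{Cn\,b^{2k-4}}d+C(n+1)L^{2j}d^{-j\gamma/k}.$$
The first term is at most $Cd^{-2\gamma/k}$. The second tends to zero when $j$ is large enough.

**Theorem 3(b).** Repeat the argument with $s$ in place of $k$. Only (15) needs a new proof, and an extra term $C\tau/\sqrt d$ on its right side is harmless.

Let $\chi=\eta\psi$. When $m=0$, $\psi$ is nonzero with positive probability, because $y$ is nonconstant and independent of $u$, and $\sigma'$ is not almost everywhere zero. The lower bound on $M_m$ then gives $\tau\ge c\min(\eta^2d,1)$.

If $\eta^2d>1$, then $|\mathbb E_m[\chi^\circ(z-mu)]|\le d^{-1/2}\le C\tau/\sqrt d$. If $\eta^2d\le1$, we use (2) and $|\chi-\chi^\circ|\le\sqrt d\,\chi^2$ to get
$$\big|\mathbb E_m[\chi^\circ(z-mu)]\big|\le|\eta D_0(m)|+C\eta^2\sqrt d\le C|m|^{s-1}\sqrt{\tau/d}+C\tau/\sqrt d.$$
This completes the proof of Theorem 3. ∎

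**Theorem 4.** Equation (12) applies, with $J$ indicating that the example is kept. By Lemma 1 and $k<s$,
$$\mathbb E[J\psi(z-mu)]=D_0(m)-D(m)=-\frac{\alpha_k}{(k-1)!}\,m^{k-1}+O(|m|^k),\qquad\alpha_k>0.$$
Fix any sufficiently small $b>0$. On $[b/2,b]$, the term $-m\,\mathbb EZ$ in (12) is nonpositive and $\eta^3d=o(\eta)$. Hence $\mathbb E\Delta\le-c\eta$ there.

Since $m_0\to0$ in probability, Lemma 3 applied to $-m_t$ shows that $\max_{t\le n}m_t<b$ with probability tending to one. If $k$ is even, the same expansion gives $\mathbb E\Delta\ge c\eta$ on $[-b,-b/2]$. Lemma 3 applied to $m_t$ then gives $\min_{t\le n}m_t>-b$ with probability tending to one. As $b$ can be arbitrarily small, the theorem follows. ∎
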